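\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Bandwidth Smoothing Independent of Network Size: Scheduling with Deadlines under\\ Bounded Interference Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a wireless network of interference degree $\beta$, so that no link conflicts with more than $\beta$ mutually compatible links. One approach to scheduling under deadlines computes average link bandwidths, and relies on many sub-channels or time-slots to realize them. With random sampling, the number needed to satisfy all links at once grows with the network. We show that this growth can be avoided.

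For every rate vector $x$ in the capacity region, every $\eps\in(0,1)$ and every $N$, we construct a conflict-free assignment of $N$ sub-channels in which \emph{every} link $\ell$ receives at least $(1-\eps)Nx_\ell-2\beta^2/\eps-1$ of them. The bound involves neither the number of links nor their density. Its order in $\eps$ is optimal, already for graphs of bounded degree. The assignment is computed in polynomial time once $x$ is given as a mixture of independent sets. The method is a MaxWeight rule whose weights come from a sum of harmonic means over interfering pairs.

Three consequences follow. With a number of sub-channels depending only on $\beta$, the fractional chromatic number, the deadline and $\eps$, one fixed assignment and packet-level decisions give every flow a $1-\eps$ fraction of any achievable timely throughput. On a single channel with reliable links and load at most $1-\eps$, leaky-bucket flows on fixed routes meet hard deadlines that depend only on $\beta$, $\eps$ and quantities along their own routes. Finally, the chromatic index form of Kahn's conjecture holds for hypergraphs of rank $r$ in which every edge has multiplicity at least $20r^2/\eps^2$.
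\end{abstract}

\section{Introduction}\label{sec:intro}
The capacity region of a wireless network describes long-run averages~\cite{te}. A packet with a deadline needs bandwidth during the few time-slots in which it is alive. Singh, Kumar and Modiano~\cite{skm} connect the two in the following way. They solve a relaxed problem in which interference constrains only the average bandwidths, and in which each packet can be routed on its own. They then divide the band into $N$ sub-channels and allocate each sub-channel independently at random. For a fixed network, the bandwidth of a link then deviates from its mean by $O(\sqrt N)$. They call this \emph{bandwidth smoothing}.

In practice $N$ is fixed and the network is large. Independent allocation then fails somewhere. In a network of $n$ links forming disjoint interfering pairs, a fair random allocation is likely to leave some link with nothing unless $N$ is of order $\log n$. We therefore ask whether a number of sub-channels that does \emph{not} depend on $n$ can give every link nearly its average bandwidth.

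For disjoint pairs this is easily arranged. In general it is not, because an efficient schedule may have to be coordinated across the whole network. On a connected bipartite interference graph, for example, rate $1/2$ for all links requires all links on one side to transmit together. Shortfalls at distant links are then dependent, so the Lov\'asz local lemma does not apply directly. Repairing the schedule around a starved link is also problematic. If the graph expands, the repaired region has a large boundary, and the repair can harm more links than it helps.

We show that the answer is nevertheless positive whenever the interference degree is bounded. This covers primary interference, unit disk interference at any density, and all graphs of bounded degree, including expanders.

\section{Contributions and Past Works}\label{sec:past}
Our main result is Theorem~\ref{th:main}. It turns any sequence of feasible rate vectors into a sequence of independent sets. Each link loses an $\eps$ fraction of its rate, and an additive amount determined by $\beta$, $\eps$ and its own neighborhood. For a fixed assignment of sub-channels, the additive amount is $2\beta^2/\eps+1$ (Corollary~\ref{cor:plan}). Theorems~\ref{th:timely} and~\ref{th:hard} derive the resulting deadline guarantees, and Theorem~\ref{th:lower} shows that the order $1/\eps$ cannot be improved.

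For general interference graphs, sampling and multiplicative weights give an additive amount $O(\eps^{-1}\log n)$~\cite{young}. To our knowledge, a bound free of $n$ was not known even for graphs of bounded degree. Guarantees free of $n$ have been obtained in more restricted ways. Maximal scheduling guarantees a fraction $1/\beta$ of the capacity region~\cite{ckls}. Partitioning methods reach a fraction $1-\eps$ on graphs that break into bounded pieces~\cite{js,sr}, which excludes expanders. Randomized schedules bound the \emph{expected} delay~\cite{kls}. For a single shared channel, near-exact sharing is classical~\cite{tijdeman}, and fair queueing gives end-to-end delay bounds in wired networks~\cite{pg}. Theorem~\ref{th:hard} is a wireless counterpart of those bounds.

The packet-level approach to timely throughput is due to~\cite{sk,skm}. Tsanikidis and Ghaderi~\cite{tg} attain a $1-\eps$ fraction of the optimal total reward with on the order of $\chi\eps^{-2}\log(L/\eps)$ channels. Here $\chi$ is the fractional chromatic number and $L$ is the maximum route length. For fixed $\beta$, Theorem~\ref{th:timely} has the same order, with the deadline in place of $L$. What it adds is a guarantee for every flow under one assignment that never changes. Jones and Modiano~\cite{jm} obtain hard deadlines by controlling the times between activations of a link through pinwheel scheduling. Theorem~\ref{th:main} bounds these times throughout the interior of the capacity region.

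The question also arises in graph coloring. Kahn proved that the chromatic index of a multigraph is asymptotic to its fractional version~\cite{kahn1}. He conjectured the same, even with lists, for multi-hypergraphs of bounded rank~\cite{kahn2}. The survey~\cite[Conjecture 2.5]{survey} records this as open for every rank above two, also without lists. Corollary~\ref{cor:color} proves the version without lists when all multiplicities exceed a constant. It also gives a form, uniform in the size of the graph, of the theorem that fractional choosability equals the fractional chromatic number~\cite{atv}. We make no claim about edges of small multiplicity.

The proof uses MaxWeight scheduling~\cite{te}, in the manner of Blackwell approachability and its interpretation through regularized online learning~\cite{blackwell,abh}. Combining two independent sets through a bipartite problem is the optimized crossover of~\cite{aot}. Integration over level sets is familiar from Cheeger's inequality. The new ingredient is the regularizer. The usual entropy has range $\log n$. We replace it by a function of bounded range whose curvature only controls differences \emph{across interfering pairs}. This suffices, because a maximum weight independent set is also nearly optimal on every subset of the links, up to an error on the boundary of that subset.

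\section{System Description}\label{sec:sd}
\emph{Interference Model:} The network has a finite set $\mathcal E$ of $n$ directed links. We write $k\sim\ell$ if the links $k$ and $\ell$ interfere. The set of links that interfere with $\ell$ is $\Gamma(\ell)$, and $d_\ell=|\Gamma(\ell)|$. A set of links is \emph{independent} if no two of them interfere.

\emph{Interference Degree:} Throughout, $\beta\geq1$ is an integer such that
\begin{align}\label{eq:beta}
|I\cap\Gamma(\ell)|\leq\beta
\end{align}
for every link $\ell$ and every independent set $I$. One may take $\beta=2$ under primary interference, $\beta=5$ for unit disk graphs, and $\beta=r$ if each link occupies at most $r$ exclusive resources. Any positive upper bound on the degrees $d_\ell$ also serves.

\emph{Capacity Region:} Let $\Lambda$ be the convex hull of the indicator vectors $\one_I$ of independent sets. It is closed under decreasing a coordinate to any nonnegative value. Averaging~\eqref{eq:beta} gives
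\begin{align}\label{eq:load}
\sum_{k\in\Gamma(\ell)}x_k\leq\beta\qquad\text{for all }x\in\Lambda,\ \ell\in\mathcal E.
\end{align}
We write $\one$ for the all-ones vector and $\supp x=\{\ell:x_\ell>0\}$. Vector inequalities are componentwise. The fractional chromatic number $\chi$ is the least number with $\one/\chi\in\Lambda$. It is at most $1+\max_\ell d_\ell$.

\emph{Orthogonal Channels:} In each time-slot, one independent set is activated on each of $N$ sub-channels. An active link can attempt one packet on that sub-channel. A \emph{fixed assignment} uses the same $N$ independent sets in every slot.

\section{MaxWeight with Harmonic Weights}\label{sec:rule}
Fix $\eps\in(0,1)$ and a vector $z\in[0,1]^{\mathcal E}$ of peak rates. For $a,b\geq0$ let
\[
h(a,b)=\frac{ab}{a+b},\qquad h(0,0)=0,
\]
so that $h(a,b)\leq\min\{a,b\}\leq2h(a,b)$. Put $c_{k\ell}=\max\{z_k,z_\ell\}$, and define for $w\geq0$
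\begin{align}\label{eq:R}
R(w)=\frac{2\beta}{\eps}\sum_{k\sim\ell}c_{k\ell}\,h(w_k,w_\ell).
\end{align}
Sums over $k\sim\ell$ count each unordered interfering pair once. At a strictly positive $w$ we have $\ip{\nabla R(w)}{w}=R(w)$ and
\begin{align}\label{eq:grad}
\partial_\ell R(w)=\frac{2\beta}{\eps}\sum_{k\in\Gamma(\ell)}c_{k\ell}\Big(\frac{w_k}{w_k+w_\ell}\Big)^2.
\end{align}

Let $w,\nu$ be strictly positive, and put $g_\ell=\nu_\ell/w_\ell$. Bringing terms to a common denominator gives
\begin{align}
Q_{k\ell}&:=\frac{w_\ell^2\nu_k+w_k^2\nu_\ell}{(w_k+w_\ell)^2}-h(\nu_k,\nu_\ell)\notag\\
&\phantom{:}=\frac{(w_\ell\nu_k-w_k\nu_\ell)^2}{(w_k+w_\ell)^2(\nu_k+\nu_\ell)}\notag\\
&\phantom{:}=\frac{h(w_k,w_\ell)^2\,(g_k-g_\ell)^2}{\nu_k+\nu_\ell}.\label{eq:Q}
\end{align}
Consequently
\begin{align}\label{eq:gap}
\ip{\nabla R(w)}{\nu}-R(\nu)=\frac{2\beta}{\eps}\sum_{k\sim\ell}c_{k\ell}Q_{k\ell}\geq0.
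\end{align}
In particular, $R$ is concave.

\subsection{Safe Credit Vectors}
Think of each link as holding a credit, which rises when it is served and falls as its demand accrues. Call a vector $s$ of credits \emph{safe} if
\[
\ip{s}{\nu}\geq R(\nu)\qquad\text{for all }\nu\geq0.
\]
Taking $\nu$ supported on one link shows that a safe vector is nonnegative. Thus safety protects each link individually. The first lemma extracts scheduling weights from a safe vector.

\begin{lemma}\label{lem:weights}
If $s$ is safe and $\delta>0$, there is a vector $w$ with $\sum_\ell w_\ell=1$ such that, for all $\ell$,
\[
\partial_\ell R(w)\leq s_\ell+\delta,\qquad w_\ell\geq\frac{\delta}{n(s_\ell+\delta)}.
\]
\end{lemma}
\begin{IEEEproof}
Maximize
\begin{align}\label{eq:barrier}
R(w)-\ip{s}{w}+\frac{\delta}{n}\sum_\ell\ln w_\ell
\end{align}
over positive $w$ with $\sum_\ell w_\ell=1$. The function tends to $-\infty$ at the boundary, so the maximum is attained. At a maximizer there is a number $\lambda$ with
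\[
\partial_\ell R(w)-s_\ell+\frac{\delta}{nw_\ell}=\lambda\qquad\text{for all }\ell.
\]
Multiplying by $w_\ell$ and summing gives $\lambda=R(w)-\ip{s}{w}+\delta\leq\delta$. Hence $\partial_\ell R(w)+\delta/(nw_\ell)\leq s_\ell+\delta$. Both terms on the left are nonnegative, which gives both claims.
\end{IEEEproof}

\subsection{An Exchange Inequality}
Let $x\in\Lambda$, let $w$ be strictly positive, and let $\delta\geq0$. Write $w(S)=\sum_{\ell\in S}w_\ell$. Call an independent set $I\subseteq\supp x$ \emph{$\delta$-stable for $(w,x)$} if there is a random independent set $J\subseteq\supp x$ with $\mathbb E\one_J=x$ such that, for every value of $J$, all independent subsets of $I\cup J$ have weight at most $w(I)+\delta\min_\ell w_\ell$.

A maximum weight independent subset of $\supp x$ is $0$-stable. The weaker notion is needed only for efficient computation. The next lemma measures how well $I$ performs under weights $\nu$ for which it was not chosen.

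\begin{lemma}\label{lem:exchange}
Let $I$ be $\delta$-stable for $(w,x)$, let $\nu\geq0$, and put $g_\ell=\nu_\ell/w_\ell$. Then
\begin{multline}\label{eq:exchange}
\ip{\nu}{x-\one_I}\leq\delta\ip{\nu}{\one}\\
+\sum_{\ell\in I}\sum_{k\in\Gamma(\ell)}x_k\min\{w_k,w_\ell\}\,(g_k-g_\ell)^+.
\end{multline}
\end{lemma}
\begin{IEEEproof}
Fix a nonempty $S\subseteq\mathcal E$ and consider $(J\cap S)\cup(I\setminus S)$. Every interfering pair in this set consists of a link $k\in J\cap S$ and a link $\ell\in I\setminus S$. Delete the lighter member of each such pair, breaking ties arbitrarily. What remains is an independent subset of $I\cup J$, so its weight is at most $w(I)+\delta w(S)$. Therefore
\begin{multline*}
w(J\cap S)-w(I\cap S)\leq\delta w(S)\\
+\sum_{\ell\in I\setminus S}\ \sum_{k\in\Gamma(\ell)\cap J\cap S}\min\{w_k,w_\ell\}.
\end{multline*}
Taking the expectation over $J$ gives
\begin{multline*}
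\sum_{k\in S}w_k\big(x_k-\one_I(k)\big)\leq\delta w(S)\\
+\sum_{\ell\in I\setminus S}\ \sum_{k\in\Gamma(\ell)\cap S}x_k\min\{w_k,w_\ell\}.
\end{multline*}
This also holds for empty $S$. Apply it to $S=\{k:g_k>y\}$ and integrate over $y\in(0,\infty)$. A link $k$ belongs to $S$ for a set of $y$ of length $g_k$. The conditions $k\in S$ and $\ell\notin S$ hold for a set of length $(g_k-g_\ell)^+$. This yields~\eqref{eq:exchange}.
\end{IEEEproof}

\subsection{One Step Preserves Safety}
\begin{lemma}\label{lem:step}
Let $x\in\Lambda$ satisfy $x\leq z$, and let $I$ be $\delta$-stable for $(w,x)$. Then the vector
\[
\nabla R(w)+\one_I-(1-\eps)x+\delta\one
\]
is safe.
\end{lemma}
\begin{IEEEproof}
By continuity it suffices to test strictly positive $\nu$. Put $\gamma=\eps/(2-\eps)$. By~\eqref{eq:Q} and the inequality of arithmetic and geometric means,
\begin{align*}
\min\{w_k,w_\ell\}\,|g_k-g_\ell|&\leq2\sqrt{Q_{k\ell}(\nu_k+\nu_\ell)}\\
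&\leq\frac{\beta}{\gamma}Q_{k\ell}+\frac{\gamma}{\beta}(\nu_k+\nu_\ell).
\end{align*}
We substitute this into~\eqref{eq:exchange} and bound the two resulting sums. Since $I$ is independent, each unordered pair occurs at most once in the double sum. Also $x_k\leq c_{k\ell}$. Hence
\[
\sum_{\ell\in I}\sum_{k\in\Gamma(\ell)}x_kQ_{k\ell}\leq\sum_{k\sim\ell}c_{k\ell}Q_{k\ell}.
\]
For the second sum, \eqref{eq:beta} and~\eqref{eq:load} give
\begin{align*}
&\sum_{\ell\in I}\sum_{k\in\Gamma(\ell)}x_k(\nu_k+\nu_\ell)\\
&\qquad=\sum_k\nu_kx_k\,|I\cap\Gamma(k)|+\sum_{\ell\in I}\nu_\ell\sum_{k\in\Gamma(\ell)}x_k\\
&\qquad\leq\beta\ip{\nu}{x+\one_I}.
\end{align*}
It follows that
\begin{multline*}
(1-\gamma)\ip{\nu}{x}-(1+\gamma)\ip{\nu}{\one_I}\\
\leq\delta\ip{\nu}{\one}+\frac{\beta}{\gamma}\sum_{k\sim\ell}c_{k\ell}Q_{k\ell}.
\end{multline*}
Divide by $1+\gamma$, and note that
\[
\frac{1-\gamma}{1+\gamma}=1-\eps,\qquad
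\frac{1}{\gamma(1+\gamma)}=\frac{(2-\eps)^2}{2\eps}\leq\frac2\eps.
\]
Together with~\eqref{eq:gap}, this gives
\[
\ip{\nu}{(1-\eps)x-\one_I}\leq\delta\ip{\nu}{\one}+\ip{\nabla R(w)}{\nu}-R(\nu),
\]
which is the claim.
\end{IEEEproof}

\section{Bandwidth Smoothing}\label{sec:smooth}
Alternating Lemmas~\ref{lem:weights} and~\ref{lem:step} gives our main result.

\begin{theorem}[Smoothing]\label{th:main}
Let $\eps\in(0,1)$ and $z\in[0,1]^{\mathcal E}$. Let $x(1),x(2),\ldots$ be vectors in $\Lambda$ with $x(t)\leq z$. There are independent sets $I(t)\subseteq\supp x(t)$, each chosen without knowledge of the later rate vectors, such that the following hold for every link $\ell$.
\begin{enumerate}
\item For every $T\geq1$,
\[
\sum_{t=1}^{T}\big[(1-\eps)x_\ell(t)-\one_{I(t)}(\ell)\big]\leq1+\frac{2\beta}{\eps}\sum_{k\in\Gamma(\ell)}z_k.
\]
\item The same sum, taken over any interval of consecutive values of $t$, is at most
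\[
1+\frac{2\beta}{\eps}\sum_{k\in\Gamma(\ell)}\max\{z_k,z_\ell\}.
\]
\end{enumerate}
Suppose that the data are rational, and that each $x(t)$ is given as a convex combination of listed independent sets. Then $I(1),\ldots,I(T)$ can be computed in time polynomial in the input length, $T$ and $1/\eps$.
\end{theorem}
\begin{IEEEproof}
Let $\delta_t=1/(5(t+1)^2)$, so that $3\sum_{t\geq0}\delta_t=\pi^2/10<1$. Define
\[
s_\ell(0)=\frac{2\beta}{\eps}\sum_{k\in\Gamma(\ell)}z_k.
\]
This vector is safe, because $c_{k\ell}h(\nu_k,\nu_\ell)\leq z_k\nu_\ell+z_\ell\nu_k$.

Given a safe $s(t-1)$, Lemma~\ref{lem:weights} provides a strictly positive $w(t-1)$ with
\begin{align}\label{eq:choose}
\nabla R(w(t-1))\leq s(t-1)+2\delta_{t-1}\one.
\end{align}
The factor $2$ leaves room for approximate computation. Let $I(t)$ be $\delta_t$-stable for $(w(t-1),x(t))$, and put
\[
s(t)=\nabla R(w(t-1))+\one_{I(t)}-(1-\eps)x(t)+\delta_t\one.
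\]
By Lemma~\ref{lem:step}, $s(t)$ is safe, so the construction continues. Using~\eqref{eq:choose} at the next step, we obtain
\begin{multline*}
(1-\eps)x(t)-\one_{I(t)}\\
\leq\nabla R(w(t-1))-\nabla R(w(t))+3\delta_t\one.
\end{multline*}
Sum this over $t_0<t\leq t_1$. Since $\nabla R\geq0$, the sum for link $\ell$ is at most $\partial_\ell R(w(t_0))+3\sum_{t>t_0}\delta_t$. For $t_0=0$, inequality~\eqref{eq:choose} gives the first claim. For general $t_0$, formula~\eqref{eq:grad} gives the second. The running time is established in the Appendix.
\end{IEEEproof}

The index $t$ may label sub-channels as well as time-slots.

\begin{corollary}[Fixed assignments]\label{cor:plan}
For every $x\in\Lambda$, $N\geq1$ and $\eps\in(0,1)$, there is a fixed assignment of $N$ sub-channels in which every link $\ell$ receives at least
\begin{align}\label{eq:plan}
(1-\eps)Nx_\ell-\frac{2\beta^2}{\eps}-1
\end{align}
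of them. The same holds if each link is confined to its own list of $N$ sub-channels. For a suitable assignment, every link receives at least $Nx_\ell-4\beta\sqrt N$.
\end{corollary}
\begin{IEEEproof}
Take $z=x$. Let $x_\ell(t)=x_\ell$ if sub-channel $t$ is in the list of $\ell$, and let $x_\ell(t)=0$ otherwise. Part 1 of Theorem~\ref{th:main} and~\eqref{eq:load} give~\eqref{eq:plan}. The last claim is trivial if $N\leq2\beta^2$. Otherwise take $\eps=\beta\sqrt{2/N}$. The shortfall is then at most $2\sqrt2\,\beta\sqrt N+1\leq4\beta\sqrt N$.
\end{IEEEproof}

\begin{corollary}[Integral demands]\label{cor:color}
Let $\eps\in(0,1]$, and let each link demand an integer number $m_\ell\geq20\beta^2/\eps^2$ of sub-channels. Let $Z$ be the least number with $m/Z\in\Lambda$. Then all demands can be met with $\lfloor(1+\eps)Z\rfloor$ sub-channels, and also from arbitrary lists of that size.

In particular, let $\mathcal H$ be a multi-hypergraph whose edges have size at most $r$ and multiplicity at least $20r^2/\eps^2$. Then its chromatic index is at most $1+\eps$ times its fractional chromatic index.
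\end{corollary}
\begin{IEEEproof}
Apply~\eqref{eq:plan} with $x=m/Z$, $N=\lfloor(1+\eps)Z\rfloor$, and $\eps/4$ in place of $\eps$. We have $Nx_\ell\geq(1+\eps)m_\ell-1$ and $(1-\eps/4)(1+\eps)\geq1+\eps/2$. So link $\ell$ receives at least
\[
(1+\eps/2)m_\ell-8\beta^2/\eps-2\geq m_\ell
\]
sub-channels. For the hypergraph, take the distinct edges as links, intersection as interference, and the multiplicities as demands. Then $\beta=r$ is valid, and $Z$ is the fractional chromatic index.
\end{IEEEproof}

\begin{remark}
With $z=\one$, Theorem~\ref{th:main} needs no prior knowledge of the rates. Suppose that an adversary adds fluid $(1-\eps)x(t)$ to the link queues in slot $t$, with any $x(t)\in\Lambda$. The backlog at $\ell$ is the largest excess of arrivals over activations in an interval ending at the present slot. By part 2, it never exceeds $1+2\beta d_\ell/\eps$, however large the network is.
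\end{remark}

\section{Decentralized Policies for\\ End-to-End Deadlines}\label{sec:deadline}
In both policies below the allocation is computed in advance. During operation, the nodes exchange no state information.

\subsection{Random Traffic and Unreliable Links}
We use the scaled model of~\cite{skm}, with one packet per sub-channel. In each slot, flow $f$ generates a $\mathrm{Binomial}(N,A_f)$ number of packets. An attempt on link $\ell$ succeeds with probability $p_\ell$. All arrivals and outcomes are independent. A packet makes at most one attempt per slot, and has $\tau$ slots in which to reach its destination. The \emph{timely throughput} of a flow is the lower limit of its expected number of timely deliveries per slot.

A \emph{packet rule} lets each packet wait, or attempt an outgoing link, with probabilities that depend only on its flow, location and age. If nothing blocks the packets, the rule makes on average $Nu_\ell$ attempts per slot on link $\ell$, for some vector $u$. The relaxed problem of~\cite{skm} asks only that $u\in\Lambda$.

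As in~\cite{sk,skm}, this relaxation dominates every policy, centralized or not. Indeed, pass to a sequence of horizons along which the expected frequencies of all tuples (flow, location, age, action) converge. The limits satisfy the balance equations of a single packet. Let the rule choose actions in proportion to these limits. By induction on the age, it reproduces them. Moreover $u\in\Lambda$, since the attempts in each slot form $N$ independent sets.

\begin{theorem}\label{th:timely}
Let $\eps\in(0,1)$ and
\[
N\geq\frac{48\chi}{\eps^2}\Big(\beta^2+\ln\frac{4\tau}{\eps}\Big).
\]
Let $(\bar D_f)$ be the timely throughputs of any policy, or of any feasible solution of the relaxed problem. There is a fixed assignment of the sub-channels, and a policy in which each node uses only the packets that it holds, under which \emph{every} flow $f$ has timely throughput at least $(1-\eps)\bar D_f$.
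\end{theorem}
\begin{IEEEproof}
Take a packet rule with $u\in\Lambda$ whose relaxed throughputs are at least $(\bar D_f)$. Put $\theta=\eps/4$ and $b=\theta^{-1}\ln(\tau/\theta)$. Apply Corollary~\ref{cor:plan} to $(1-\theta)u+\theta\one/\chi\in\Lambda$, with $\theta$ in place of $\eps$. Link $\ell$ receives $n_\ell$ sub-channels, where
\begin{align*}
n_\ell&\geq(1-\theta)^2Nu_\ell+\frac{(1-\theta)\theta N}{\chi}-\frac{2\beta^2}{\theta}-1\\
&\geq(1-\theta)^2Nu_\ell+b.
\end{align*}
The last step uses $\theta\leq1/4$ and $N\geq3\chi\theta^{-2}(\beta^2+\ln(\tau/\theta))$.

Admit each packet independently with probability $(1-\theta)^3$, and let it follow the rule. If more than $n_\ell$ packets request link $\ell$ in one slot, drop the excess.

Give every admitted packet the independent trajectory that it would follow without drops. Fix one packet, its trajectory, and one of its attempts, say on link $\ell$. Let $Y$ count the other trajectories that request $\ell$ in that slot. Then $Y$ is a sum of independent indicators, and
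\[
\mathbb EY\leq(1-\theta)^3Nu_\ell\leq(1-\theta)(n_\ell-b).
\]
The packet can be dropped at this attempt only if $Y\geq n_\ell$. By Markov's inequality,
\begin{align*}
\mathbb P(Y\geq n_\ell)&\leq(1-\theta)^{n_\ell}\,\mathbb E(1-\theta)^{-Y}\\
&\leq\exp\Big(-\theta n_\ell+\frac{\theta\,\mathbb EY}{1-\theta}\Big)\leq e^{-\theta b}=\frac\theta\tau.
\end{align*}
There are at most $\tau$ attempts. Hence each flow keeps at least a fraction $(1-\theta)^4\geq1-\eps$ of its relaxed throughput.
\end{IEEEproof}

\subsection{Hard Deadlines on a Single Channel}
Now let $N=1$ and let all links be reliable. Flow $f$ follows a fixed route of $H_f$ distinct links. It generates at most $\sigma_f+\rho_fT$ packets in any $T$ consecutive slots, where $\rho_f>0$. Let $y_\ell$ be the sum of $\rho_f$ over the flows that use $\ell$.

\begin{theorem}\label{th:hard}
Suppose that $y\in(1-\eps)\Lambda$ with $\eps\in(0,1/2]$. There is a schedule, chosen independently of the arrivals, under which every packet of every flow $f$ is delivered within
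\[
\frac{\sigma_f+5H_f}{\rho_f}+\frac{2\beta}{\eps}\sum_{\ell\text{ on the route of }f}\Big(\frac{\beta}{y_\ell}+2d_\ell\Big)
\]
slots of its arrival.
\end{theorem}
\begin{IEEEproof}
Apply part 2 of Theorem~\ref{th:main} with $x(t)=z=y/(1-\eps)\leq2y$. By~\eqref{eq:load}, link $\ell$ is activated at least $y_\ell T-B_\ell$ times in any $T$ consecutive slots, where
\[
B_\ell=1+\frac{2\beta}{\eps}(\beta+2y_\ell d_\ell).
\]

Tijdeman's theorem~\cite{tijdeman} states that, for any finite probability vector $(q_f)$, there is a sequence whose first $j$ terms contain each $f$ within one of $jq_f$ times, for every $j$. Use it with $q_f=\rho_f/y_\ell$ to give the activations of $\ell$ to its flows. In any $T$ consecutive slots, flow $f$ then has at least $\rho_f(T-B_\ell/y_\ell)-2$ turns on $\ell$. Since $\rho_f\leq y_\ell\leq1$, its next $j$ turns always occur within $j/\rho_f+L_\ell$ slots, where
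\[
L_\ell=\frac{4}{\rho_f}+\frac{2\beta}{\eps}\Big(\frac{\beta}{y_\ell}+2d_\ell\Big).
\]

Serve the packets of $f$ in order of arrival. Let $e_0(j)$ be the arrival slot of packet $j$, and let $e_i(j)$ be the slot in which it crosses its $i$th link $\ell_i$. A packet becomes available for a link in the slot after it reaches that link. Let $j'\leq j$ be the packet that starts the busy period of $f$ on $\ell_i$ containing packet $j$. No turn is wasted during a busy period, so
\[
e_i(j)\leq e_{i-1}(j')+\frac{j-j'+1}{\rho_f}+L_{\ell_i}.
\]
Iterating back along the route gives an index $j_0\leq j$ with
\[
e_{H_f}(j)\leq e_0(j_0)+\frac{j-j_0+H_f}{\rho_f}+\sum_iL_{\ell_i}.
\]
The arrival constraint and $\rho_f\leq1$ give $j-j_0\leq\sigma_f+\rho_f(e_0(j)-e_0(j_0))$. Substituting this proves the bound.
\end{IEEEproof}

\section{Optimality of the Smoothing Rate}\label{sec:lower}
For one fixed network, rounding down the coefficients of a mixture of at most $n+1$ independent sets gives a shortfall of at most $n+1$, for every $N$. We now show that, uniformly over networks, the order $\sqrt N$ in Corollary~\ref{cor:plan} is the correct one.

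\begin{theorem}\label{th:lower}
There are absolute constants $\Delta_0$ and $c>0$ with the following property. For every $N\geq1$ there are an interference graph of maximum degree at most $\Delta_0$ and a vector $x\in\Lambda$ such that every assignment of $N$ sub-channels gives some link $\ell$ at most $Nx_\ell-c\sqrt N$ of them.
\end{theorem}
\begin{IEEEproof}
Let $M=2N$. We use the existence of bounded-degree expanders~\cite{hlw} in the following form. There are absolute constants $d,C_0$ and a graph $X$ on $\{1,\ldots,M\}$ of maximum degree at most $d$ such that, for all Euclidean vectors $\phi_1,\ldots,\phi_M$ with mean $\bar\phi$,
\begin{align}\label{eq:poincare}
\avg_j\|\phi_j-\bar\phi\|_2^2\leq C_0\max_{jj'\in X}\|\phi_j-\phi_{j'}\|_2^2.
\end{align}

\emph{The network.} For every $i,j\leq M$ there is a \emph{cell} of four mutually interfering links $(i,j,a,b)$, with $a,b\in\{-1,1\}$. In addition, $(i,j,a,b)$ interferes with all links $(i,j',-a,b')$ for $jj'\in X$, and with all links $(i',j,a',-b)$ for $ii'\in X$. The maximum degree is at most $\Delta_0=3+4d$.

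For each $\xi\in\{-1,1\}^M$, the set of all links $(i,j,\xi_i,\xi_j)$ is independent. Let $x$ be its mean indicator for uniform $\xi$. In cell $(i,j)$,
\begin{align}\label{eq:cell}
\sum_{a,b}x_{(i,j,a,b)}=1,\qquad\sum_{a,b}ab\,x_{(i,j,a,b)}=\mathrm{Id}_{ij},
\end{align}
where $\mathrm{Id}$ is the $M\times M$ identity matrix.

\emph{Encoding an assignment.} Suppose that link $\ell$ receives $n_\ell$ sub-channels, and let $D=\max_\ell(Nx_\ell-n_\ell)$. Define $a_{ij},b_{ij}\in\{-1,0,1\}^N$ as follows. Their $t$th coordinates are the signs $a,b$ of the link of cell $(i,j)$ that holds sub-channel $t$. Both are zero if there is no such link.

The four numbers $n_\ell-Nx_\ell$ of a cell are each at least $-D$, and have a nonpositive sum. Hence the cell misses at most $4D$ sub-channels, and their absolute values sum to at most $8D$. By~\eqref{eq:cell},
\begin{align}\label{eq:gram}
\big|\ip{a_{ij}}{b_{ij}}-N\,\mathrm{Id}_{ij}\big|\leq8D.
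\end{align}

\emph{Rows and columns nearly agree.} If $jj'\in X$, the vectors $a_{ij}$ and $a_{ij'}$ have opposite signs in no coordinate. Thus
\[
\|a_{ij}-a_{ij'}\|_2^2=\|a_{ij}-a_{ij'}\|_1\leq8D.
\]
Fix $i$, and put $\bar a_i=\avg_ja_{ij}$ and $\psi_j=\|a_{ij}-\bar a_i\|_1$. Integer vectors satisfy $\|\cdot\|_1\leq\|\cdot\|_2^2$. So~\eqref{eq:poincare} gives
\begin{align*}
\avg_j\psi_j&\leq\avg_{j,j'}\|a_{ij}-a_{ij'}\|_2^2\\
&=2\avg_j\|a_{ij}-\bar a_i\|_2^2\leq16C_0D.
\end{align*}
The numbers $\psi_j$ change by at most $8D$ along an edge of $X$. By~\eqref{eq:poincare} again, their variance is at most $64C_0D^2$. Hence, for an absolute constant $C_1$,
\[
\avg_j\|a_{ij}-\bar a_i\|_1^2\leq C_1^2D^2.
\]
Likewise, $\bar b_j=\avg_ib_{ij}$ satisfies $\avg_i\|b_{ij}-\bar b_j\|_1^2\leq C_1^2D^2$.

\emph{A rank bound.} Let $W_{ij}=\ip{\bar a_i}{\bar b_j}$. All coordinates lie in $[-1,1]$, so
\[
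|W_{ij}-\ip{a_{ij}}{b_{ij}}|\leq\|a_{ij}-\bar a_i\|_1+\|b_{ij}-\bar b_j\|_1.
\]
With~\eqref{eq:gram}, this bounds the Frobenius norm:
\[
\|N\,\mathrm{Id}-W\|_F\leq(8+2C_1)DM.
\]
The matrix $W$ has rank at most $N$, so its kernel has dimension at least $M-N=N$. Hence $\|N\,\mathrm{Id}-W\|_F\geq N\sqrt N$. It follows that $D\geq\sqrt N/(16+4C_1)$.
\end{IEEEproof}

Thus, if $(1-\eps)Nx_\ell-B$ sub-channels can be guaranteed on all graphs of maximum degree at most $\Delta_0$, then $B\geq c\sqrt N-\eps N$ for every $N$. Taking $N$ near $c^2/(4\eps^2)$ gives $B=\Omega(1/\eps)$ as $\eps\to0$, which matches~\eqref{eq:plan}.

\begin{remark}
Some dependence on $\beta$ is necessary. Let the links be the $q$-element subsets of a $3q$-element set, with disjoint subsets interfering. The subsets containing a given element are independent, so $\one/3\in\Lambda$. The chromatic number is $q+2$~\cite{lovasz}, so $q+1$ sub-channels leave some link with none. All degrees are at most $4^q$. Hence for $\eps\leq1/2$ the additive term in~\eqref{eq:plan} must be $\Omega(\log\beta)$. We do not determine its exact order between $\log\beta$ and $\beta^2$. We also leave open whether the degrees $d_\ell$ can be removed from Theorem~\ref{th:hard}.
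\end{remark}

\section*{Appendix}
We prove the running time claimed in Theorem~\ref{th:main}. We may assume that $\beta\leq n$. Each step has a tolerance $\delta\geq1/(5(T+1)^2)$, and by~\eqref{eq:grad} each credit vector satisfies $0\leq s_\ell\leq2\beta n/\eps+2$.

\subsection{Computing the Weights}
Let $\omega=\delta/(n(\|s\|_\infty+\delta))$, so that $1/\omega$ is polynomially bounded. By Lemma~\ref{lem:weights}, the maximizer $w^\star$ of~\eqref{eq:barrier} lies in the set
\[
\Big\{w:\ \sum_\ell w_\ell=1,\ w\geq\omega\one\Big\}.
\]
On this set, the objective is $(\delta/n)$-strongly concave. Its second derivatives, and those of $R$, are bounded by a polynomial in $n$, $1/\eps$ and $1/\omega$. Projected gradient ascent therefore finds, in polynomial time, a rational point $w$ of the set with
\[
\|\nabla R(w)-\nabla R(w^\star)\|_\infty\leq\delta.
\]
This gives~\eqref{eq:choose}. The required precision has the same polynomial bound at every step. Each $s(t)$ is recomputed from $w(t-1)$, so bit lengths do not accumulate.

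\subsection{Computing a Stable Set}
Let $J_1,\ldots,J_m$ be the listed sets that have a positive coefficient in $x(t)$. Start with $I=\emptyset$. The interference graph on $I\cup J_i$ is bipartite, so a minimum cut computation finds its maximum weight independent subset. If for some $i$ this subset has weight more than $w(I)+\delta\min_\ell w_\ell$, replace $I$ by it and repeat. The total weight is one, so there are at most $1/(\delta\omega)$ replacements. The final set is $\delta$-stable by definition. This completes the proof of Theorem~\ref{th:main}.

\begin{remark}
The algorithm takes the mixture of independent sets as an input. Finding such a mixture is computationally hard in general, so there is no conflict with the hardness of low-delay scheduling~\cite{stt}. Once the relaxed problem has been solved, the smoothing step needs only convex optimization and minimum cuts.
\end{remark}

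\end{document}
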